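\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\mFSSD}{mFSSD}

\title{Optimized Stein Test Locations on Riemannian Manifolds
Collapse onto the Zeros of the Witness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein tests on tori and rotation groups explain a rejection by displaying $J$ test locations that maximize a power criterion.
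We ask where these locations go as $J$ grows.
For an open and dense set of alternatives, nulls and kernels, whenever the Stein witness has a zero, all but $o(J^{1/3})$ of the optimal locations gather at its zeros, where a location carries no signal.
They serve there as control variates.
Zeros are forced by topology in tests of uniformity on compact groups.
The number of informative locations is governed by Diophantine approximation, and the exponent $1/3$ is sharp.
On the circle the result holds with the von Mises kernel kept fixed.
We also show that a simple reweighting recovers the informative locations.
\end{abstract}

\section{Introduction}

Pairs of wind directions are points on a torus, and orientations of rigid bodies are points on a rotation group.
The usual models for such data have intractable normalization constants.
Tests based on kernel Stein discrepancy \cite{CSG,LLJ} avoid these constants, and they have been extended to Riemannian manifolds \cite{XM,QV}.

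When a model is rejected, one also wants to know where it fails.
The finite set Stein discrepancy \cite{J17} evaluates a witness function at $J$ test locations, which are chosen by maximizing an approximation of the test power.
Optimized locations are also used in two-sample testing \cite{J16}, model comparison \cite{J18}, conditional models \cite{J20} and the analysis of treatment effects \cite{ZG}.
Xu and Matsuda \cite{XM} introduced the manifold version, mFSSD.
Their Figure~2 shows ten locations on the torus, optimized without repetition, beside a heat map of the criterion for one location.
This suggests a question.
If we ask for more locations, do they fill the dark regions of the heat map?

The existing theory treats a fixed number of locations.
It gives consistency, limit distributions and Bahadur slopes \cite{J17}, and uniform convergence of the related two-sample criterion \cite{J16}.
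We know of no earlier description of the maximizers of the Stein criterion for large $J$.
Several known ideas enter our analysis.
Power criteria are signal-to-noise ratios of a scalar function \cite{Kub}, and optimizing them over positive combinations of kernels is a convex problem \cite{G12}.
Our optimality condition is an equivalence theorem in the sense of optimal design \cite{KW}, and its nondegenerate form resembles the certificates of sparse deconvolution \cite{DP}.
Finally, linear predictors can give large weights to \emph{suppressor variables}, which cancel noise but carry no signal \cite{Haufe,Wil}.
The mFSSD has no free weights, since each location is weighted by the witness there.
We find that it obtains suppressors anyway, by spending almost all of its locations on them.

In this paper, we answer the question in the negative.
After reviewing the criterion, we characterize when optimal locations collapse onto the zeros of the witness, which are the zeros of the heat map (Theorem~\ref{thm:dichotomy}).
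Under a nondegeneracy condition we determine the optimality gap up to constants, and show that only $o(J^{1/3})$ locations stay away from the zeros (Theorem~\ref{thm:rate}).
We then prove that the condition is generic, on the circle with a fixed von Mises kernel (Theorem~\ref{thm:circle}) and in all higher dimensions (Theorem~\ref{thm:generic}).
Finally, we treat the torus kernel of \cite{XM} explicitly and discuss the consequences for model criticism.

\section{Background}

\subsection{First Order Stein Operator}

Let $\M$ be a closed connected Riemannian manifold of dimension $d$.
Let $X_1,\dots,X_d$ be smooth vector fields that are linearly independent almost everywhere.
The null $q$ and the alternative $p$ are smooth positive densities, and $k$ is a smooth positive semidefinite kernel.
The first order Stein operator is
\[
\A f=\sum_{i=1}^d\A_if_i,\qquad
\A_ih=q^{-1}\dv(qhX_i)=X_ih+h\,(X_i\log q+\dv X_i),
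\]
and $\E_q\A_ih=0$ by the divergence theorem.
Coordinate fields give the operator of \cite{XM}; see \cite{QV} for general fields.
The Stein feature, the witness and its zero set are
\[
\xi(\cdot,v)=\big(\A_ik(\cdot,v)\big)_{i=1}^d,\qquad
s(v)=\E_{x\sim p}\,\xi(x,v)\in\R^d,\qquad
Z=\{v:s(v)=0\}.
\]
A zero is \emph{nondegenerate} if the derivative of $s$ is invertible there.
Such a zero persists under small changes of $(p,q,k)$.
In the standard examples, zeros cannot be avoided.

\paragraph{Compact groups}
Take left invariant fields, a bi-invariant kernel and the uniform null.
Then $X_i^xk(x,v)=-X_i^vk(x,v)$, so $Z$ is the critical set of $v\mapsto\E_pk(x,v)$ and is never empty.
If all zeros are nondegenerate, the Morse inequalities give at least $2^d$ of them on the torus $\T^d$ and at least four on $\mathrm{SO}(3)$.

\paragraph{Torus}
On $\T^d$ we always use the coordinate fields.
The kernel used in \cite{XM} is
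\begin{equation}\label{eq:vm}
k(x,v)=\exp\Big(\sum_i\eta_i\cos(x_i-v_i)\Big),\qquad\eta_i>0.
\end{equation}
None of its Fourier coefficients vanishes.
For any null, $s(v)=-\int k(x,v)\,q\nabla(p/q)\,\dd x$.
After normalization this tends to $-q\nabla(p/q)$ in $C^1$ as $\min_i\eta_i\to\infty$.
So if $p/q$ is a Morse function, every sufficiently concentrated kernel gives at least $2^d$ zeros.

\subsection{Power Criterion}

A \emph{design} is a list $V=(v_1,\dots,v_J)$ of points of $\M$.
Put $g_v=\langle s(v),\xi(\cdot,v)\rangle$ and $g_V=\sum_jg_{v_j}$.
The discrepancy and the asymptotic standard deviation of its estimate are \cite[Proposition~2]{J17}
\[
\mFSSD^2(V)=\frac1{dJ}\sum_j|s(v_j)|^2=\frac{\E_pg_V}{dJ},\qquad
\tilde\sigma(V)=\frac{2}{dJ}\,(\operatorname{Var}_pg_V)^{1/2}.
\]
In \cite[Section~5]{XM}, the design maximizes $y=\mFSSD^2/\tilde\sigma$.
We use the equivalent criterion $4y^2/(1+4y^2)$, which is
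\begin{equation}\label{eq:R}
R(V)=\frac{(\E_pg_V)^2}{\E_pg_V^2}=1-\min_{t\ge0}\|1-tg_V\|^2 .
\end{equation}
Here $\|\cdot\|$ is the norm of $L^2(p)$, and $R(V)=0$ if $g_V=0$.
Let $R_J$ be the supremum of $R$ over designs of size $J$, and let $R^*=\sup_JR_J$.
Since $R$ is continuous where it is positive, forbidding repetitions does not change $R_J$.
The heat map $v\mapsto R(v)$ vanishes exactly on $Z$.

\section{Optimal Test Locations on $\M$}

In this section, we assume $s\not\equiv0$ and describe the designs that nearly maximize $R$.

\subsection{Characterization of Collapse}

For a finite measure $\mu\ge0$, let $g_\mu=\int g_v\,\mu(\dd v)$.
These functions form a convex cone $\Cone\subset L^2(p)$.
Let $g^*$ be the point of its closure $\overline\Cone$ nearest to the constant $1$.
A sequence of designs $V_J$ of size $J$ \emph{collapses} if $\mFSSD^2(V_J)\to0$.
Equivalently, the fraction of locations in each neighborhood of $Z$ tends to one.

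\begin{Theorem}\label{thm:dichotomy}
We have $R_J\to R^*=1-\|1-g^*\|^2=\E_pg^*>0$.
Every sequence with $R(V_J)\to R^*$ collapses if and only if $g^*\notin\Cone$.
\end{Theorem}

\begin{proof}
Extend Eq.~\eqref{eq:R} to probability measures by replacing $g_V$ with $g_\mu$.
The extension is weakly continuous where $\E_pg_\mu>0$, and each $\mu$ is a limit of empirical measures of $J$ points.
Together with $g^*\perp1-g^*$, this gives the first claim.
It also shows that if $g^*=g_\mu$, then designs approximating $\mu/\mu(\M)$ have $R\to R^*$ and do not collapse.
Conversely, suppose that $R(V_J)\to R^*$ without collapse.
A subsequence of the empirical measures converges to some $\mu$ with $\E_pg_\mu>0$ and $R(\mu)=R^*$.
By uniqueness of the nearest point, $g^*$ is a positive multiple of $g_\mu$.
\end{proof}

The cone can fail to be closed for a simple reason.
Let $z$ be a nondegenerate zero and $b\in\R^d$.
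If $v$ is the point near $z$ with $s(v)=\eps b$, then $g_v/\eps\to\langle b,\xi(\cdot,z)\rangle$ as $\eps\downarrow0$.
Thus, when all zeros are nondegenerate,
\begin{equation}\label{eq:L}
L:=\operatorname{span}\{\xi_i(\cdot,z):z\in Z,\ 1\le i\le d\}\subset\overline\Cone .
\end{equation}
Functions in $L$ have mean zero under both $p$ and $q$, so they are control variates.
A design produces one by placing very many locations very close to a zero.

\subsection{Number of Informative Locations}

Let $G(v,v')=\E_p[\xi(x,v)\xi(x,v')^\top]$.
For an $\R^d$-valued measure $T$, put $g[T]=\int\langle\xi(\cdot,v),T(\dd v)\rangle$.
Its \emph{residual field} is
\[
w(v)=\E_p\big[(g[T]-1)\,\xi(\cdot,v)\big]=\int G(v,v')\,T(\dd v')-s(v).
\]

\begin{Definition}\label{def:reg}
The triple $(p,q,k)$ is \emph{regular} if all zeros of $s$ are nondegenerate and there are a set $U=\{u_1,\dots,u_m\}\subset\M\setminus Z$, numbers $\lambda_l>0$ and vectors $b_z\ne0$ with the following properties.
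Let $w$ be the residual field of
\begin{equation}\label{eq:T}
T=\sum_{l=1}^m\lambda_ls(u_l)\delta_{u_l}+\sum_{z\in Z}b_z\delta_z .
\end{equation}
\begin{enumerate}
\item[(a)] The function $\psi=\langle s,w\rangle$ vanishes on $U$, and $\psi\ge c\dist(\cdot,Z\cup U)^2$ for some $c>0$.
\item[(b)] The functions $g_{u_l}$ and $\xi_i(\cdot,z)$, $z\in Z$, are linearly independent in $L^2(p)$.
\end{enumerate}
\end{Definition}

We will see that then $g^*=g[T]$, so $m\ge1$.
Section~\ref{sec:generic} shows that regularity is generic.
When $Z\neq\emptyset$, fix $0<r<\dist(U,Z)$.
Call a location \emph{informative} if its distance from $Z$ exceeds $r$, and let $N(V)$ be the number of informative locations.
Put $\alpha=(\lambda_1,\dots,\lambda_m)/\sum_l\lambda_l$ and
\[
\eps_J=\min\Big\{\frac NJ+\Big|\frac{\mathbf N}{N}-\alpha\Big|^2:\ 
\mathbf N\in\mathbb Z_{\ge0}^m,\ N=\sum_lN_l\ge1\Big\}.
\]
For $m\ge2$, we call $\alpha$ \emph{Diophantine} if for every $\eps>0$ there is $c_\eps>0$ with $|\mathbf N/N-\alpha|\ge c_\eps N^{-m/(m-1)-\eps}$ for all such $\mathbf N$.
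By the Borel--Cantelli lemma, almost every point of the simplex is Diophantine.

\begin{Theorem}\label{thm:rate}
Let $(p,q,k)$ be regular and $Z\ne\emptyset$.
Let $V_J$ be any designs of size $J$ with $R(V_J)\ge R_J-1/J$.
The following hold, with constants depending only on the triple and $r$.
\begin{enumerate}
\item Every design $V$ of every size $J$ satisfies $N(V)/J\le C\,(R^*-R(V))$.
\item As $J\to\infty$, $R^*-R_J\asymp\eps_J=o(J^{-2/3})$ and
\[
N(V_J)=o(J^{1/3}).
\]
Moreover, $\mFSSD^2(V_J)$ and the averages over $V_J$ of $\dist(v,Z)^2$ and of $R(v)$ are $o(J^{-2/3})$.
\item If $m=1$, then $N(V_J)=O(1)$.
If $\alpha$ is Diophantine, then
\[
N(V_J)=J^{\frac{m-1}{3m-1}+o(1)} .
\]
\item The probability measure proportional to $\sum_{v\in V_J}|s(v)|^2\delta_v$ is within $O(\eps_J^{1/2})$ of the measure $\sum_l\lambda_l|s(u_l)|^2\delta_{u_l}/R^*$ in $1$-Wasserstein distance.
\end{enumerate}
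\end{Theorem}

This and the remaining results are proved in the supplementary material.
By the first statement, the locations near $Z$ are needed: a design without them loses at least $1/C$ in the criterion.
The exponent comes from two competing errors.
With $N$ informative locations, the weights $\alpha$ must be rounded to multiples of $1/N$, at a cost of $O(N^{-2})$.
The control variates must then be built at distance of order $N/J$ from the zeros, at a cost of order $N/J$.

\section{Genericity}\label{sec:generic}

We give densities the $C^\infty$ topology.
Kernels have the $C^{2,2}$ topology, that is, uniform convergence of derivatives of order at most two in each argument.
Regularity depends only on the pair $(s,G)$, and it is unchanged when $s$ is multiplied by a positive constant.

\begin{Proposition}\label{prop:open}
Regularity is an open condition on $(s,G)\in C^2\times C^{2,2}$.
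The numbers $m$ and $|Z|$ are locally constant.
The constants in statement 1 of Theorem~\ref{thm:rate} and in the bound $R^*-R_J\le CJ^{-2/3}$ are locally uniform.
\end{Proposition}

On the circle, only the alternative has to be generic.

\begin{Theorem}\label{thm:circle}
On the circle, let $k(x,v)=e^{\eta\cos(x-v)}$ with $\eta>0$.
Let $\log q$ be a trigonometric polynomial, and suppose that $q$ is not a von Mises density of concentration exactly $\eta$.
Then $(p,q,k)$ is regular for an open and dense set of alternatives $p$.
\end{Theorem}

In particular, in testing uniformity on the circle with any von Mises kernel, Theorem~\ref{thm:rate} applies to an open and dense set of alternatives.

\begin{Theorem}\label{thm:generic}
Let $d\ge2$, and let $\M$, its metric and the fields $X_i$ be real analytic.
Then the regular triples $(p,q,k)$ form an open and dense set.
The regular triples for which $m=1$ or $\alpha$ is Diophantine are also dense.
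\end{Theorem}

This covers tori and rotation groups with invariant fields.
Analytic universal kernels are dense, as one sees by truncating the Laplace expansion of a kernel and adding a small multiple of the heat kernel.
So regularity is also open and dense when $k$ is restricted to that class.

\section{Von Mises Kernels on the Torus}

In this section, the null is uniform on $\T^d$ and the kernel is that of Eq.~\eqref{eq:vm}.
The most extreme case of Theorem~\ref{thm:rate} occurs in every dimension.

\begin{Proposition}\label{prop:one}
For all $d$ and $\eta_1,\dots,\eta_d$, there is an open set of alternatives, with $q$ in its closure, for which the triple is regular with $m=1$ and $|Z|=2^d$.
For these alternatives, $N(V_J)=O(1)$.
\end{Proposition}

The next result concerns von Mises alternatives, which were studied in \cite[Theorem~6]{XM}.
Its second part shows that exceptions to collapse exist even when $Z\neq\emptyset$.

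\begin{Proposition}\label{prop:vm}
Let $p\propto\exp(\sum_i\kappa_i\cos x_i)$.
\begin{enumerate}
\item If $\kappa_i=\eta_i$ for all $i$, then every sequence with $R(V_J)\to R^*$ collapses onto $Z=\{0,\pi\}^d$.
\item If $d=1$ and $0<\kappa<\eta$, then $g^*\in\Cone$.
\end{enumerate}
\end{Proposition}

Near the first example, $m$ is unbounded. This gives sharpness.

\begin{Corollary}\label{cor:sharp}
For every $d\ge2$ and $\gamma<1/3$, there is a regular triple on $\T^d$ with $Z\neq\emptyset$ for which the designs in Theorem~\ref{thm:rate} have $N(V_J)\ge J^\gamma$ for all large $J$.
\end{Corollary}

\section{Consequences for Model Criticism}

\paragraph{Estimated criteria}
The proof of Theorem~\ref{thm:rate} does not use that $p$ has a density.
For the empirical measure of an i.i.d.\ sample, $(s,G)$ converges almost surely in $C^2\times C^{2,2}$ by the uniform law of large numbers.
Suppose that the population triple is regular with $Z\ne\emptyset$.
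By Proposition~\ref{prop:open}, almost surely, for all large samples and all $J$, a design within $1/J$ of the plug-in optimum has at most $CJ^{1/3}$ informative locations.
Thus more data do not remove the collapse.

\paragraph{Regularization}
In \cite{J17}, a small constant $\gamma$ is added to $\tilde\sigma$.
If $\gamma\to0$ as $J\to\infty$, comparison with designs approximating a fixed measure shows that the maximizers satisfy $R\to R^*$.
So Theorem~\ref{thm:dichotomy} applies to them.
We make no claim of collapse for fixed $\gamma>0$.

\paragraph{Reading the locations}
The number of optimized locations in a region does not measure the signal there.
By statement 4 of Theorem~\ref{thm:rate}, drawing each location with weight $|s(v)|^2$ removes the control variates from the display.
What remains converges to the $m$ sites $u_l$, however large $J$ is.

\paragraph{Scope}
A zero of the witness is a location without signal, but it need not be a point where $p=q$.
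Our constants are not explicit, so the results say nothing about the particular ten locations in \cite{XM}, or about local maxima of the criterion.
Singular coordinates such as Euler angles are not covered.
For $d\ge2$ and the fixed kernel \eqref{eq:vm}, we prove regularity on an open set of alternatives, and we leave its density open.

\begin{thebibliography}{99}\small
\bibitem{CSG} K. Chwialkowski, H. Strathmann and A. Gretton. A kernel test of goodness of fit. ICML, 2016.
\bibitem{DP} V. Duval and G. Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15, 2015.
\bibitem{G12} A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. NeurIPS, 2012.
\bibitem{Haufe} S. Haufe et al. On the interpretation of weight vectors of linear models in multivariate neuroimaging. \emph{NeuroImage} 87, 2014.
\bibitem{J18} W. Jitkrittum, H. Kanagawa, P. Sangkloy, J. Hays, B. Sch\"olkopf and A. Gretton. Informative features for model comparison. NeurIPS, 2018.
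\bibitem{J20} W. Jitkrittum, H. Kanagawa and B. Sch\"olkopf. Testing goodness of fit of conditional density models with kernels. UAI, 2020.
\bibitem{J16} W. Jitkrittum, Z. Szab\'o, K. Chwialkowski and A. Gretton. Interpretable distribution features with maximum testing power. NeurIPS, 2016.
\bibitem{J17} W. Jitkrittum, W. Xu, Z. Szab\'o, K. Fukumizu and A. Gretton. A linear-time kernel goodness-of-fit test. NeurIPS, 2017.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
\bibitem{Kub} J. M. K\"ubler, W. Jitkrittum, B. Sch\"olkopf and K. Muandet. A witness two-sample test. AISTATS, 2022.
\bibitem{LLJ} Q. Liu, J. Lee and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. ICML, 2016.
\bibitem{QV} X. Qu and B. C. Vemuri. Theory and applications of kernel Stein's method on Riemannian manifolds. arXiv:2501.00695.
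\bibitem{Wil} R. Wilming, L. Kieslich, B. Clark and S. Haufe. Theoretical behavior of XAI methods in the presence of suppressor variables. ICML, 2023.
\bibitem{XM} W. Xu and T. Matsuda. Interpretable Stein goodness-of-fit tests on Riemannian manifolds. arXiv:2103.00895.
\bibitem{ZG} H. Zenati and A. Gretton. Semiparametric efficient test for interpretable distributional treatment effects. arXiv:2605.08034.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs and Derivations}

\subsection*{Counting the locations}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Near a zero, $s$ takes all directions, so $\psi\ge0$ implies $w=0$ on $Z$.
Hence $g[T]\perp g[T]-1$, while $\E_p[(g[T]-1)g_\mu]=\int\psi\,\dd\mu\ge0$.
By Eq.~\eqref{eq:L}, $g[T]\in\overline\Cone$.
Therefore $g^*=g[T]$, and for every $\mu\ge0$,
\begin{equation}\label{eq:gap}
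\|1-g_\mu\|^2-\|1-g^*\|^2=\|g_\mu-g^*\|^2+2\int\psi\,\dd\mu .
\end{equation}

\emph{Lower bound.}
Let $V$ be a design, $N=N(V)$ and $\Delta=R^*-R(V)$.
Take the optimal $t$ in Eq.~\eqref{eq:R} and $\mu=t\sum_j\delta_{v_j}$.
Then Eq.~\eqref{eq:gap} equals $\Delta$, and $\int|s|^2\dd\mu=R(V)\le1$, so $tN\le C$.
Assign each informative location to a nearest point of $U$, and each other location to a nearest point of $Z$.
Let $\rho_j$ be the distance from $v_j$ to its assigned point.
Since $0<r<\dist(U,Z)$, we have $\rho_j\le C\dist(v_j,Z\cup U)$.
Condition (a) gives $t\sum_j\rho_j^2\le C\Delta$.

Let $N_l$ count the locations assigned to $u_l$.
Let $\beta_z$ be the sum of $ts(v_j)$ over those assigned to $z$.
In the first case $g_{v_j}=g_{u_l}+O(\rho_j)$, and in the second $g_{v_j}=\langle s(v_j),\xi(\cdot,z)\rangle+O(\rho_j^2)$.
By the Cauchy--Schwarz inequality and $tN\le C$,
\[
g_\mu=\sum_ltN_l\,g_{u_l}+\sum_z\langle\beta_z,\xi(\cdot,z)\rangle+O(\Delta^{1/2}).
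\]
Since $\|g_\mu-g^*\|^2\le\Delta$, condition (b) yields
\begin{equation}\label{eq:coef}
|tN_l-\lambda_l|+|\beta_z-b_z|\le C\Delta^{1/2}.
\end{equation}
If $\Delta$ is below a fixed constant, then $t\asymp1/N$ and
\[
|b_z|^2/4\le|\beta_z|^2\le tJ\cdot Ct\sum_j\rho_j^2\le CJ\Delta/N .
\]
For such $\Delta$ we conclude that
\begin{equation}\label{eq:lower}
\frac NJ+\Big|\frac{\mathbf N}N-\alpha\Big|^2\le C\Delta .
\end{equation}
For larger $\Delta$, statement 1 follows from $N\le J$.

\emph{Upper bound.}
Rounding $N\alpha$ with $N=\lceil J^{1/3}\rceil$ shows that $\eps_J\le CJ^{-2/3}$.
Let $J$ be large and let $\mathbf N$ attain $\eps_J$, so that $N/J$ is small.
Put $t=\sum_l\lambda_l/N$ and $J'=\lfloor(J-N)/|Z|\rfloor$.
Place $N_l$ locations at $u_l$.
For each $z$, place $J'$ locations at the nearby point $v_z$ with $s(v_z)=b_z/(tJ')$.
Place the remaining locations in $Z$.
Then $\dist(v_z,z)=O(N/J)$, and so
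\[
tJ'g_{v_z}=\langle b_z,\xi(\cdot,z)\rangle+O(N/J),\qquad tJ'\psi(v_z)=O(N/J).
\]
Eq.~\eqref{eq:gap} gives $R^*-R_J\le C\eps_J$.
With Eq.~\eqref{eq:lower}, $R^*-R_J\asymp\eps_J$.
Since $\eps_J\ge1/J$, the designs $V_J$ have $\Delta\le C\eps_J$, and hence $N(V_J)\le CJ\eps_J$.

\emph{Statement 2.}
Fix a small $a>0$.
By uniform recurrence of rotations of a torus, the integers $N$ for which $N\alpha$ is within $a^2$ of $\mathbb Z^m$ have bounded gaps.
Choose such an $N\sim aJ^{1/3}$.
The nearest integer vector is nonnegative and has sum $N$, so $\eps_J\le(a+a^2+o(1))J^{-2/3}$.
Thus $\eps_J=o(J^{-2/3})$.
Next, $\mFSSD^2(V_J)=R(V_J)/(dJt)\asymp N(V_J)/J$.
The two averages are bounded by a multiple of this quantity.
Indeed, $|s|\asymp\dist(\cdot,Z)$, and $R(v)=|s(v)|^4/\|g_v\|^2\le C|s(v)|^2$, by (b) near $Z$ and by $R\le1$ elsewhere.

\emph{Statement 3.}
If $m=1$, then $\eps_J=1/J$.
Let $\alpha$ be Diophantine, $\beta=m/(m-1)$ and $Q=J^{1/(2\beta+1)}$.
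Dirichlet's theorem on simultaneous approximation gives $\mathbf N$ with $1\le N\le Q$ and $|\mathbf N-N\alpha|\le CQ^{1-\beta}$.
The Diophantine condition forces $N=Q^{1-o(1)}$, so $\eps_J\le Q^{-2\beta+o(1)}$.
Now apply Eq.~\eqref{eq:lower} to $V_J$.
Its first term gives $N(V_J)\le Q^{1+o(1)}$.
Its second term and the Diophantine condition give $N(V_J)\ge Q^{1-o(1)}$.
Finally, $1/(2\beta+1)=(m-1)/(3m-1)$.

\emph{Statement 4.}
The weighted measure is $|s|^2\mu/R(V_J)$.
The locations assigned to $Z$ have total mass $O(\Delta)$.
The informative ones satisfy $t\sum\rho_j=O(\Delta^{1/2})$.
The claim follows from Eq.~\eqref{eq:coef}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Regard $T$ in Eq.~\eqref{eq:T} as a function of $(u,\lambda,b)$, and let
\[
\Phi(u,\lambda,b)=\iint T(\dd v)^\top G(v,v')\,T(\dd v')-2\int\langle s,\dd T\rangle .
\]
Its critical points with all $\lambda_l>0$ are the parameters for which $\psi$ and $\nabla\psi$ vanish on $U$ and $w$ vanishes on $Z$.
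At the parameters of Definition~\ref{def:reg}, its Hessian is
\[
2\|\dot g\|^2+2\sum_l\lambda_l\nabla^2\psi(u_l)[\dot u_l,\dot u_l],
\]
where $\dot g$ is the variation of $g[T]$.
If this vanishes, then $\dot u=0$ by (a), and then $\dot\lambda=0$ and $\dot b=0$ by (b).
So $\Phi$ has a strict local minimum there.

After a small change of $(s,G)$, the zeros move slightly and stay nondegenerate, and no new zeros appear.
The new $\Phi$ has a local minimum near the old one.
The corresponding $\psi$ is $C^2$-close to the old one, and it vanishes with its gradient on the new set $Z\cup U$.
Hence (a) persists with a uniform constant.
The Gram matrix in (b) and the coefficients $\lambda_l,b_z$ also change slightly.
The constants in the lower and upper bounds above depend only on these data, on the $C^2\times C^{2,2}$ norm of $(s,G)$, and on a lower bound for $|s|/\dist(\cdot,Z)$.
\end{proof}

\subsection*{Genericity on the circle}

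\begin{Lemma}\label{lem:sard}
Let $\Theta$ be a manifold of dimension $n$.
Let $\phi_0(\theta,x),\dots,\phi_n(\theta,x)$ be smooth, and linearly independent in $x$ for every $\theta\in\Theta$.
The densities $p$ for which some $\theta$ satisfies $\E_p\phi_l(\theta,\cdot)=0$ for all $l$ form a meagre set.
\end{Lemma}

\begin{proof}
The condition is homogeneous in $p$, so we may ignore normalization.
Each $\theta_0$ has a compact neighborhood on which the matrix $\big(\int\phi_l(\theta,x)\phi_{l'}(\theta_0,x)\,\dd x\big)$ is invertible.
The set of $p$ with a solution $\theta$ in this neighborhood is closed.
For a given $p$, the vector $t\in\R^{n+1}$ for which $p+\sum_lt_l\phi_l(\theta_0,\cdot)$ has the solution $\theta$ is a smooth function of $\theta$.
These vectors form a null set, so the closed set has empty interior.
Countably many such neighborhoods cover $\Theta$.
\end{proof}

\begin{Lemma}\label{lem:ring}
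In the setting of Theorem~\ref{thm:circle}, the functions $\partial_v^l\xi(\cdot,v)$, for $l\ge0$ and $v\in\T$, are linearly independent.
If $g$ is a nonzero finite combination of them, then the functions $(g-1)\partial_v^l\xi(\cdot,v)$ and $\xi(\cdot,v)$ are together linearly independent.
\end{Lemma}

\begin{proof}
Put $\zeta=e^{ix}$ and $E_y=\exp((\bar y\zeta+y/\zeta)/2)$ for $y\in\mathbb C$.
The $E_y$ are linearly independent over the Laurent polynomials in $\zeta$.
To see this, continue a relation to $\mathbb C\setminus\{0\}$, and let $\zeta\to\infty$ along a ray on which one $\operatorname{Re}(\bar y\zeta)$ is strictly largest.
So the finite sums $\sum_yP_y(\zeta)E_y$ form the group algebra of $\mathbb Z\times\mathbb C$, which is an integral domain.
The degree, meaning the highest power of $\zeta$, is therefore additive on products.

We have $k(\cdot,v)=E_{\eta e^{iv}}$ and $\partial_v^lk=P_lk$, where $P_l$ has degree $l$. Thus
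\[
\partial_v^l\xi(\cdot,v)=(P_l'+P_l\sigma_v)\,E_{\eta e^{iv}},\qquad\sigma_v=(\log q)'-\eta\sin(x-v).
\]
By the assumption on $q$, $\sigma_v$ has degree $D=\max(1,\deg\log q)$ for every $v$.
So the displayed function has degree $l+D$, which proves the first claim.
The product of $g-1$ with a nonzero combination of these functions has degree at least $2D$.
A combination of the $\xi(\cdot,v)$ has degree at most $D$.
The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
By Proposition~\ref{prop:open} and Baire's theorem, it suffices to prove regularity outside a meagre set.
We discard the real analytic $p$, which form a meagre set.
We also discard the $p$ for which $s(z)=s'(z)=0$ has a solution; they form a meagre set by Lemmas~\ref{lem:sard} and~\ref{lem:ring}.

Choose smooth $\chi_z$ equal to one near $z$ and zero near the other zeros, and put
\[
\gamma_v=\Big(\xi(\cdot,v)-\sum_z\chi_z(v)\xi(\cdot,z)\Big)\Big/s(v),\qquad\gamma_z=\partial_v\xi(\cdot,z)/s'(z).
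\]
This is a continuous family of entire functions of $x$, with $\E_p\gamma_v=1$ and $g_v-s(v)^2\gamma_v\in L$.
The cone $L+\{\int\gamma_v\,\dd\nu:\nu\ge0\}$ is closed, because the mass of $\nu$ is the mean under $p$.
It contains $\Cone$ and lies in $\overline\Cone$ by Eq.~\eqref{eq:L}, so it equals $\overline\Cone$.
Write $g^*$ in this form and let $w(v)=\E_p[(g^*-1)\xi(\cdot,v)]$.
Optimality says that $w=0$ on $Z$, and that the analytic function $h=w/s$ is nonnegative and vanishes on the support of $\nu$.

Integration by parts gives $w(v)=-\int k(x,v)\,q\,\big((g^*-1)p/q\big)'\,\dd x$.
If $w\equiv0$, then $(g^*-1)p/q$ is constant.
The constant is nonzero since $\E_qg^*=0$, so $p$ is analytic, which was excluded.
Hence $h$ has a finite zero set $U=\{u_1,\dots,u_m\}$, and each zero has order at least two.
Consequently,
\[
g^*=\sum_{z\in Z}b_z\xi(\cdot,z)+\sum_{u_l\notin Z}a_l\xi(\cdot,u_l)+\sum_{u_l\in Z}a_l\partial_v\xi(\cdot,u_l)\ne0 .
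\]
Let $\theta$ list the points of $Z\cup U$ and the nonzero coefficients in this sum.
It has at most $2|Z|+2m$ entries and determines $g^*$.
It satisfies
\[
\E_p\xi(\cdot,z)=0\quad(z\in Z),\qquad
\E_p[(g^*-1)\partial_v^j\xi(\cdot,y)]=0\quad(y\in Z\cup U,\ j<\operatorname{ord}_yw).
\]
Since $w=sh$, there are at least $2|Z|+2m$ equations.
Their integrands are linearly independent by Lemma~\ref{lem:ring}.
There are more equations than entries of $\theta$ if a coefficient vanishes, if $U$ meets $Z$, or if a zero of $h$ has order above two.
Only countably many such patterns exist, and Lemma~\ref{lem:sard} excludes each of them outside a meagre set.
For the remaining $p$, we have $b_z\ne0$ and $\lambda_l=a_l/s(u_l)=\nu(\{u_l\})/s(u_l)^2>0$, and $\psi=s^2h$ satisfies (a).
Condition (b) follows from Lemma~\ref{lem:ring}.
\end{proof}

\subsection*{Genericity in higher dimensions}

Finite sums of Laplace eigenfunctions are analytic and dense in $C^\infty(\M)$.

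\begin{Lemma}\label{lem:rich}
For a dense set of $q$ the following holds.
If $f,h,\tilde h:\M\to\R^d$ are analytic, $f\not\equiv0$, $c\in\R$ and $(\A f)(\A h)+\A\tilde h+c=0$, then $h=\tilde h=0$ and $c=0$.
\end{Lemma}

\begin{proof}
Choose analytic $\phi_1,\dots,\phi_d$ with $\det(X_i\phi_j)\not\equiv0$.
Choose disjoint closed balls $B_t$ indexed by $t\in\{0,1,2\}^d$.
Any density can be approximated by one with $\log q=\ell+\eps\sum_jt_j\phi_j$ on each $B_t$, where $\ell$ is analytic on $\M$ and $\eps>0$.
On $B_t$ we then have
\[
\A f=\A^\ell f+\eps\sum_{i,j}t_jf_iX_i\phi_j,
\]
where $\A^\ell$ is the Stein operator of $e^\ell$.
Substitute this expression in the assumed identity.
The result is analytic, so it holds on all of $\M$ for each $t\in\{0,1,2\}^d$.
It is a polynomial of degree at most two in $t$, so all its coefficients vanish.
The quadratic part shows that $f(x)=0$ or $h(x)=0$ wherever $\det(X_i\phi_j)\ne0$.
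By analyticity, $h=0$.
The linear part then gives $\tilde h=0$, and so $c=0$.
\end{proof}

We will adjust moments as follows.
If smooth functions $1,\phi_1,\dots,\phi_n$ are linearly independent, their Gram matrix is invertible.
So any small change of the moments $\E_p\phi_l$ is achieved by adding a small combination of these functions to $p$, keeping its mass equal to one.
The same combinations work for all functions uniformly close to the $\phi_l$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Openness is Proposition~\ref{prop:open}.
We reach a regular triple from any triple by arbitrarily small changes.

\emph{Step 1: a kernel of finite rank.}
Take $q$ as in Lemma~\ref{lem:rich}.
Truncate the Laplace expansion of $k$ and add a small multiple of the kernel of the truncating projection.
Then $k=\sum_ae_a\otimes e_a$ with finitely many linearly independent analytic $e_a$.
Their span $H$ contains the constants, and we may assume $\dim H\ge d$.
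For a vector measure $T$ with residual field $w$,
\begin{equation}\label{eq:finite}
\begin{gathered}
g[T]=\sum_{a,i}c_{ai}(T)\,\A_ie_a,\qquad c_{ai}(T)=\int e_a\,\dd T_i,\\
s_i=\sum_a\E_p[\A_ie_a]\,e_a,\qquad w_i=\sum_a\E_p[(g[T]-1)\A_ie_a]\,e_a .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:rich}, the functions $1,\A_ie_a$ are linearly independent, so changing $p$ moves $s$ freely in $H^d$.
Subtracting a regular value from $s$ makes its zeros nondegenerate.
A further small change makes $s_1,\dots,s_d$ linearly independent.

There is an analytic antisymmetric matrix function $\Omega$ such that the components of $s$ and $\omega=\Omega s$ are $2d$ linearly independent functions.
Indeed, at finitely many points $x\notin Z$ we can prescribe $\omega(x)\in s(x)^\perp$ arbitrarily.
Prescribe $\omega=0$ at $d$ points where the values of $s$ form a basis.
At further points near two of them, prescribe values that span $\R^d$; this uses $d\ge2$.

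Enlarge $H$ by analytic functions so that it contains the $\omega_i$ and interpolates arbitrary values on $Z$.
The $d$ functionals $e\mapsto\E_p\A_ie$ are independent on the old space, because the $s_i$ are independent.
So the new basis functions can be chosen in their common null space, and arbitrarily small.
Adding them to the list $(e_a)$ leaves $s$ unchanged.

\emph{Step 2: an independent residual field.}
The optimum $g^*$ is a nonzero combination $\sum c^*_{ai}\A_ie_a$.
Let $w$ be its residual field, which vanishes on $Z$ by Eq.~\eqref{eq:L}.
By Lemma~\ref{lem:rich},
\begin{equation}\label{eq:indep}
1,\qquad\A_ie_a,\qquad g^*\A_ie_a\qquad\text{are linearly independent.}
\end{equation}
So we can change $p$ such that $s$ is fixed and the residual field of the same function $g^*$ becomes $w+\tau\omega$.
Since $\langle s,\omega\rangle=0$, the functional $g\mapsto\E_p[(g^*-1)g]$ is unchanged on $\overline\Cone$.
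Hence $g^*$ is still the optimum.
The components of $s$ and $w+\tau\omega$ are independent for all but finitely many $\tau$, because their exterior product is a polynomial in $\tau$ with nonzero leading coefficient.
Fix such a small $\tau$, and rename the density $p$ and the field $w$.

\emph{Step 3: keeping the measure away from $Z$.}
Choose $0\le\chi\in C_c^\infty(\R^d)$ with $\chi(y)=2-|y|^2$ for $|y|\le1$.
Put $P_\delta=\delta^{3/2}\chi(s/\delta)$, so that $\|P_\delta s\|_{C^2}=O(\delta^{1/2})$.
Minimize
\[
\|1-g[T]\|^2+2\int P_\delta|s|^2\,\dd\mu,\qquad T=s\mu+\sum_zb_z\delta_z,
\]
over all vectors $b_z$ and all $\mu\ge0$ supported in $\{|s|\ge\delta\}$.
If the objective is at most one, then $\int|s|^2\dd\mu=\E_pg[T]\le2$.
So a minimizer $T_\delta$, with measure $\mu_\delta$, exists by weak compactness and finite dimensionality of $L$.
Restricting a fixed $\mu$ to $\{|s|\ge\delta\}$ and using $g[T_\delta]\in\overline\Cone$ shows that the minimum tends to $\|1-g^*\|^2$ as $\delta\to0$.
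Hence $g[T_\delta]\to g^*$ and $c(T_\delta)\to c^*$.
The residual fields $w_\delta$ tend to $w$ in $H^d$, and so in $C^\infty$.

Put $\hat w=w_\delta+P_\delta s$, which tends to $w$ in $C^2$.
By optimality, $w_\delta=0$ on $Z$, and $\langle s,\hat w\rangle\ge0$ on $\{|s|\ge\delta\}$, with equality on the support of $\mu_\delta$.
We claim that the inequality holds everywhere.
Use $y=s(v)$ as a coordinate near a zero, and let $e$ be a unit vector.
For $|t|\le\delta$,
\[
t^{-2}\langle te,\hat w(te)\rangle=t^{-1}\langle e,w_\delta(te)\rangle+\delta^{3/2}(2-t^2/\delta^2).
\]
The right side extends smoothly to $t=0$, and its second derivative is at most $C-2\delta^{-1/2}$.
For small $\delta$ it is therefore concave.
It is nonnegative at $t=\pm\delta$, which proves the claim.

\emph{Step 4: finitely many atoms.}
By Step 2, the span of the $w_i$ has a complement in $H$ containing the $s_i$. Fix one.
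For a smooth field $\tilde w$, let $B_{\tilde w}:H\to C^\infty(\M)$ be the linear map that fixes this complement and sends $w_i$ to $\tilde w_i$.
Put $\hat c_{ai}(T)=\int B_{\hat w}e_a\,\dd T_i$.
The field $\hat w-w$ vanishes on $Z$ and tends to zero in $C^1$, so $|\hat w-w|\le o(1)|s|$. Hence
\[
|\hat c(T_\delta)-c(T_\delta)|\le o(1)\int|s|^2\,\dd\mu_\delta\to0 .
\]
The map $(b_z)\mapsto\hat c(\sum_zb_z\delta_z)$ is injective, since $H$ interpolates on $Z$.
Apply Carath\'eodory's theorem for cones in the quotient by its range.
This gives a measure $T$ of the form \eqref{eq:T} with $U\subset\operatorname{supp}\mu_\delta$, $\lambda_l>0$ and $\hat c(T)=\hat c(T_\delta)$, such that the vectors $\hat c(s(u_l)\delta_{u_l})$ are independent in the quotient.
Change its coefficients so that every $b_z\ne0$ and, if $m\ge2$, $\alpha$ is Diophantine, while $\hat c(T)$ moves by at most $\delta$.
Then $\hat c(T)\to c^*$.

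Choose a smooth $Q\ge0$ with $\|Q\|_{C^2}\le\delta$ that vanishes exactly on $U$, with positive definite Hessian there.
Put $\tilde w=\hat w+Qs$.
Then $\langle s,\tilde w\rangle$ vanishes on $U$ and is at least $Q|s|^2$, so it satisfies (a).
Also $\tilde w=\hat w$ on $Z\cup U$, and $\tilde w\to w$ in $C^2$.

\emph{Step 5: realizing $\tilde w$.}
Let $B=B_{\tilde w}$ and $k_\delta=\sum_aBe_a\otimes Be_a$.
This kernel is positive semidefinite and tends to $k$ in $C^{2,2}$.
For it, the function $g[T]$ is $\tilde g=\sum\hat c_{ai}(T)\A_iBe_a$, which tends to $g^*$ uniformly.
By Eq.~\eqref{eq:indep}, there are densities $p_\delta\to p$ with
\[
\E_{p_\delta}[\A_iBe_a]=\E_p[\A_ie_a],\qquad\E_{p_\delta}[\tilde g\,\A_iBe_a]=\E_p[g^*\A_ie_a].
\]
By Eq.~\eqref{eq:finite}, the triple $(p_\delta,q,k_\delta)$ has witness $Bs=s$, and $T$ has residual field $Bw=\tilde w$.
So (a) holds.
The functions $\A_iBe_a$ are independent for small $\delta$, so (b) follows from the independence in Step 4.
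\end{proof}

\section{More on the Torus}

Here $q$ is uniform and $\xi(x,v)=-\nabla_vk(x,v)$.
With $I_n$ the modified Bessel functions, put
\[
\rho(v)=\E_q[k(x,0)k(x,v)]=\prod_i\rho_i(v_i),\qquad\rho_i(t)=I_0(2\eta_i\cos(t/2)).
\]
We have $-\rho_i'(t)=\varphi_i(\cos t)\sin t$, where $\varphi_i(y)$ is a positive multiple of $I_1(\zeta)/\zeta$ with $\zeta^2=2\eta_i^2(1+y)$.
By the product formula $2I_1(\zeta)/\zeta=\prod_n(1+\zeta^2/j_{1,n}^2)$, in which the Bessel zeros $j_{1,n}$ are real, $\varphi_i$ is positive and log-concave on $[-1,1]$.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We first construct a regular pair $(s,G)$ with $G(v,v')=-\nabla^2\rho(v-v')$, the value of $G$ at $p=q$.
Let $\mathbf e$ be the first unit vector.
For $T=\mathbf e\,\nu$ we have $\int G(\cdot,v')T(\dd v')=\nabla F$, where $F=-\partial_1\rho*\nu$.

The logarithm of $\sqrt{1-y^2}\,\varphi_1(y)$ has negative second derivative on $(-1,1)$.
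So $\rho_1''$ has exactly two zeros $\pm t_0$, with $0<t_0<\pi$, and they are simple.
For $\nu=\delta_0$, the critical set of $F$ is therefore $\{\pm t_0\}\times\{0,\pi\}^{d-1}$, and it is nondegenerate.
Fix a small $\beta>0$.
By the implicit function theorem, we can move the first coordinates of these $2^d$ points so that the resulting set $Z$ is the critical set of $F$ for $\nu=\delta_0+\beta\sum_{z\in Z}\delta_z$.
Here we use that $F$ is even in $v_2,\dots,v_d$.
For the same reason, $\nabla F(0)$ is a positive multiple of $\mathbf e$.

Take coordinates $(t,y)$ centered at $0$, with $t=F-F(0)$ and $y$ constant on gradient lines.
Put $W=F-\chi(y)\theta(t)$, where the product is supported in this chart and $\theta(0)=0$.
Choose $\chi\ge0$ and $\theta$ so that $\chi$ and $\theta'$ have maximum one, attained only at zero and nondegenerately.
Then $\nabla W$ vanishes on $Z\cup\{0\}$, and
\[
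\langle\nabla F,\nabla W\rangle=|\nabla F|^2(1-\chi\theta')\ge c\dist(\cdot,Z\cup\{0\})^2 .
\]
Let $s=\nabla(F-\tau W)$.
The residual field of $T$ is $\tau\nabla W$, so $\psi=\tau\langle\nabla F,\nabla W\rangle-\tau^2|\nabla W|^2$.
For small $\tau>0$, the zeros of $s$ are the points of $Z$, they are nondegenerate, and (a) holds with $U=\{0\}$.
Since $s(0)=\nabla F(0)$, the measure $T$ has the form \eqref{eq:T}.
Condition (b) holds because convolution with $k$ is injective on distributions.

By Proposition~\ref{prop:open}, we may replace $F-\tau W$ with a nearby trigonometric polynomial.
Up to a constant, it equals $-\E_q[\phi(x)k(x,\cdot)]$ for a trigonometric polynomial $\phi$ of mean zero.
The density $p=(1+\eps\phi)q$ has witness $\eps s$, and its matrix $G$ tends to the one above as $\eps\downarrow0$.
Scale invariance and Proposition~\ref{prop:open} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vm}]
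By Stein's identity, $q/p$ is orthogonal to $\overline\Cone$ in $L^2(p)$.
So any $g\in\overline\Cone$ with $1-g\propto q/p$ equals $g^*$.

1. The witness is a positive multiple of $-\nabla\rho$, so $s_i$ is $\sin v_i$ times a positive function.
Its zeros are $\{0,\pi\}^d$ and are nondegenerate.
Its flow $\Psi_t$ carries almost every point to $a=(\pi,\dots,\pi)$.
Let $c=\E_qk(\cdot,a)$ and $\mu_S=\int_0^S(\Psi_t)_*q\,\dd t$.
Since $g_{\Psi_tv}(x)=-\partial_tk(x,\Psi_tv)$,
\[
g_{\mu_S}=c-\E_{v\sim q}\,k(\cdot,\Psi_Sv)\longrightarrow c-k(\cdot,a)\qquad(S\to\infty).
\]
As $k(\cdot,a)\propto1/p$, we obtain
\begin{equation}\label{eq:gstar}
g^*=1-k(\cdot,a)/c=c^{-1}\int k(\cdot,v)\,(q-\delta_a)(\dd v).
\end{equation}
Suppose that $g^*=g_\mu$.
Comparing Fourier coefficients gives $c\int\langle s,\nabla\phi\rangle\,\dd\mu=\phi(a)-\E_q\phi$ for all smooth $\phi$.
Take a bump of height one and width $\eps$ at $a$.
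Since $s(a)=0$, the integrand is bounded by a constant times the indicator of $\{0<\dist(v,a)\le\eps\}$.
As $\eps\to0$, the left side tends to zero and the right side to one.
Thus $g^*\notin\Cone$, and Theorem~\ref{thm:dichotomy} applies.

2. Here $\E_pk(\cdot,v)\propto I_0\big((\kappa^2+\eta^2+2\kappa\eta\cos v)^{1/2}\big)$, so $s$ is again $\sin v$ times a positive function.
Put $c_n=I_n(\kappa)/I_n(\eta)$.
The power series gives $c_n\le(\kappa/\eta)^n$.
The sequence decreases, since $I_{n+1}/I_n$ is increasing on $(0,\infty)$.
Let
\[
\nu(v)=2\sum_{n\ge1}c_n\frac{\sin n(\pi-v)}n .
\]
The Fej\'er--Jackson inequality states that all partial sums of $\sum_n\sin(ny)/n$ are positive on $(0,\pi)$.
By summation by parts, the smooth odd function $\nu$ is nonnegative on $(0,\pi)$.
So $\mu=(\nu/s)q$ is a finite nonnegative measure.
Integration by parts gives
\[
g_\mu(x)=\E_{v\sim q}[\nu'(v)k(x,v)]=-2\sum_{n\ge1}(-1)^nI_n(\kappa)\cos nx=I_0(\kappa)-e^{-\kappa\cos x}.
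\]
Hence $g^*=g_\mu/I_0(\kappa)\in\Cone$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $(p,q,k)$ be the triple in part 1 of Proposition~\ref{prop:vm}.
By Theorem~\ref{thm:generic}, it is a limit of regular triples $(p_n,q_n,k_n)$, each with $m_n=1$ or Diophantine weights.
For large $n$ they have $2^d$ zeros.
By statement 3 of Theorem~\ref{thm:rate}, it suffices to show that $m_n$ is unbounded.

Comparison with fixed measures gives $\limsup\|1-g_n^*\|\le\|1-g^*\|$.
Also $\E_qg_n^*\to0$ by Stein's identity for $q_n$, and $1-g^*\propto q/p$.
Hence $\|1-g_n^*\|^2=\|1-g^*\|^2+\|g_n^*-g^*\|^2+o(1)$, so $g_n^*\to g^*$.

Suppose that $m_n$ is bounded.
Modulo the space $L_n$ of Eq.~\eqref{eq:L}, $g_n^*$ is a combination of $m_n$ functions $g_u/|s_n(u)|^2$.
The coefficients $\lambda_l|s_n(u_l)|^2$ are positive with sum at most one.
Pass to a subsequence along which the points and coefficients converge.
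If $u$ tends to $z\in Z$, let $z_n\to z$ be the nearby zero of $s_n$.
Modulo $L_n$, the corresponding function equals
\[
\langle s_n(u),\xi_n(\cdot,u)-\xi_n(\cdot,z_n)\rangle/|s_n(u)|^2 .
\]
Along a further subsequence, this tends to a combination of first derivatives of $\xi(\cdot,v)$ at $v=z$.
The spaces $L_n$ tend to $L$, since the $\xi_i(\cdot,z)$ are independent.
So $g^*$ is the convolution of $k$ with a distribution of finite support.
This contradicts Eq.~\eqref{eq:gstar} and the injectivity of convolution with $k$.
\end{proof}

\end{document}
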